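# A Uniform Lai–Robbins Theorem for Many-Armed Bandits with Bernoulli Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lai–Robbins formula gives the optimal regret of a fixed bandit problem as the time horizon $n$ grows. We prove a version for Bernoulli rewards that holds simultaneously for all numbers of arms $K\le n$ and all mean rewards in $(0,1)$. The factor $\ln n$ is replaced by an explicit quantity $\Lambda_k$ that depends on all arms, and this quantity is rounded up to a whole number of failures. We give an algorithm, needing neither the mean rewards nor the horizon, whose regret is at most $1+o(1)$ times the new formula with $\Lambda_k$ increased by $O(\ln\ln n)$. Any policy that meets a standard gap-dependent bound up to a polylogarithmic factor has regret at least $1-o(1)$ times the formula with $\Lambda_k$ decreased by $O(\ln\ln n)$. The error terms do not depend on the arms.

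As an application, let the failure probabilities be i.i.d. with a density of order $x^{\beta-1}$, and let $n=K^{a+o(1)}$, where $\beta(a-1)>1$ is not an integer. The algorithm then attains the optimal Bayesian regret, equivalent to $\lfloor\beta(a-1)\rfloor K$, without knowing the distribution. For the uniform distribution, Thompson sampling loses at least one more failure per arm, and KL-UCB at least two.

## 1 Introduction

**Motivation.** There are two sharp answers to the question of what a bad Bernoulli arm must cost. For a fixed set of arms, Lai and Robbins [12] showed that the cost is proportional to $\ln n$. For infinitely many arms, some of them nearly perfect, Bonald and Proutière [3] showed that a typical explored arm costs a single failure. They closed their paper by asking for distribution-free algorithms, and for a comparison with KL-UCB and Thompson sampling when the arms are finitely many and the horizon is short.

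Neither answer covers the problems in between, where the number of arms, the gaps and the failure rate of the best arm all scale with $n$. We look for one formula that is valid however these quantities depend on $n$.

**Overview of the results.** Let $x_k$ be the failure probability of arm $k$. Let $y=\min_k x_k$ and $\Delta_k=x_k-y$, and let $d$ be the Bernoulli Kullback–Leibler divergence. Define

$$\tau_i=\frac1y+\frac{y(1-y)}{\Delta_i^2},\qquad W_k=\sum_{i=1}^K\sqrt{\tau_k\min(\tau_i,\tau_k)},\qquad \Lambda_k=\ln^+\frac n{W_k},\tag{1}$$

with $\tau_i=+\infty$ for optimal arms. One failure of a suboptimal arm $k$ carries the evidence $\rho_k=\ln(x_k/y)$. The cost of collecting evidence $b$ in whole failures is

$$c_k(b)=\frac{\Delta_k}{d(x_k,y)}\,\rho_k\left\lceil\frac b{\rho_k}\right\rceil\quad\text{for }b>0,\qquad c_k(b)=0\quad\text{for }b\le0.\tag{2}$$

We show that $\sum_k c_k(\Lambda_k)$ is the uniform replacement for the Lai–Robbins formula $\sum_k\Delta_k\ln n/d(x_k,y)$, in the following sense.

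- For all $K\le n$ and all parameters, one algorithm has regret at most $(1+o(1))\sum_k c_k(\Lambda_k+17\ln\ln n)$, whether or not the horizon is known (Theorems 1 and 3).
- Consider any policy whose regret is at most $M\sum_k x_k(1-y)/\Delta_k$ on all problems. It loses at least $(1-o(1))\,c_k(\Lambda_k-\ln M-4\ln\ln n)$ on each suboptimal arm of each problem (Theorem 2). KL-UCB and our algorithm satisfy this condition with $M=O(\ln n)$.

When $M$ is polylogarithmic and all $W_k\le n$, the bounds differ only by a factor $1+o(1)$ and a polylogarithmic change of the horizon. The lower bound is void for arms with $W_k\ge n$. In particular it is void when $ny\le K$, which is the regime of [3].

Both corrections to the classical formula affect the leading term. Take two arms with failure probabilities $n^{-2/5}$ and $1/2$. The Lai–Robbins formula tends to $5/2$, and our formula without rounding tends to $3/2$. The optimal regret in the above class, with $M=3\ln n$, tends to $2$.

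Section 5 applies the results to random mean rewards and addresses the two questions of [3] for polynomial horizons.

**Related work.** The bound of [12] is attained on each fixed problem by KL-UCB [6] and by Thompson sampling [8, 14]. For a fixed number of arms and parameters in a compact set, Lai [11] allowed small gaps and replaced $\ln n$ by $\ln(n\Delta_k^2)$; see also Kaufmann [9]. For normal rewards, Chan and Hu [5] showed that the optimal regret falls below the Lai–Robbins formula when $K$ is polynomial in $n$. Garivier, Ménard and Stoltz [7] gave non-asymptotic lower bounds.

The closest work is that of Lattimore [13], on Gaussian rewards with unit variance. The form of the sum $W_k$ and of its empirical version comes from his Ada-UCB algorithm, which does not have the term $1/y$. His finite-time bounds nearly match up to constant factors, and the exact constant is obtained in the limit of a fixed problem. What is new here is the term $1/y$, the rounding, and the exact leading constant uniformly over problems. Our tools are classical: change of measure [12], Wald's sequential test, and a deviation inequality of [6].

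Counting failures is the basis of Kelly's least-failures rule [10] and of the infinite-armed algorithms of [2, 3]. Chan and Hu [4] proposed a distribution-free infinite-armed algorithm, which does not reach the optimal constant. For $K$ arms with uniform mean rewards, Bayati et al. [1] determined the Bayesian regret up to logarithmic factors.

## 2 Model

There are $K\ge2$ arms. Arm $k$ gives a failure (reward 0) with unknown probability $x_k\in(0,1)$ and a success (reward 1) otherwise. The outcomes of each arm are drawn in advance and revealed by its successive pulls. We write $\hat x_k(t)$ for the fraction of failures among the first $t$ outcomes of arm $k$, with $\hat x_k(0)=0$, and $T_k(j)$ for the rank of its $j$-th failure.

Policies may be randomized. Let $N_k$ be the number of pulls of arm $k$ until time $n$. Given the randomization and the outcomes of the other arms, $N_k$ is a stopping time for the outcomes of arm $k$. The regret is

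$$R_n(x)=\sum_k\Delta_kE(N_k).$$

We put $L=\ln n$, $\lambda=\ln\ln n$ and $\sigma^2=y(1-y)$. Until Section 5, $C$ denotes absolute constants, and "large $n$" means that $n$ exceeds an absolute constant. Sums involving $c_k$ run over suboptimal arms. For these arms we define

$$h_k=\frac{x_k(1-y)}{\Delta_k},\qquad H_\delta=\sum_{k:\Delta_k>\delta}h_k,\qquad H(x)=H_0.$$

Since $(1-y)/\Delta_k=(\sigma/y)(\sigma/\Delta_k)\le\tau_k/2$, we have

$$h_k\ge1,\qquad \frac{h_k}{\Delta_k}=\frac{1-y}{\Delta_k}+\frac{\sigma^2}{\Delta_k^2}\le2\tau_k.\tag{3}$$

Recall that $d(p,q)=\int_q^p\frac{p-s}{s(1-s)}\,ds$, and let $d^+(p,q)=d(p,q)1_{\{p>q\}}$. For $q<p$ and $v\in[q,p]$, we use the standard bounds

$$\frac{(p-q)^2}{2p(1-q)}\le\min\{d(p,q),d(q,p)\},\qquad d(p,q)\le\frac{(p-q)^2}{q(1-q)},\tag{4}$$

$$p\left(\ln\frac pq-1\right)\le d(p,q)\le p\ln\frac pq,\qquad d(p,q)\ge d(p,v)+d(v,q).\tag{5}$$

By [6, Theorem 10], for $b>1$, the probability that $t\,d^+(\hat x_k(t),x_k)>b$ for some $t\le n$ is at most $e\lceil b\ln n\rceil e^{-b}$. Thus

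$$P\big(\exists t\le n:\ t\,d^+(\hat x_k(t),x_k)>b\big)\le9L^2e^{-b}\qquad\text{for }1<b\le2L.\tag{6}$$

## 3 Known time horizon

### 3.1 Virtual-run algorithm

Let $t_i$ be the current number of pulls of arm $i$. To test whether the failure probability of arm $k$ could be as low as $v\in(0,1]$, we credit every arm with a virtual run of $1/v$ pulls and set

$$\hat W_k(v)=\sum_{i=1}^K\sqrt{\Big(t_k+\frac1v\Big)\Big(\min(t_i,t_k)+\frac1v\Big)},\qquad f_k(v)=8\lambda+\ln^+\frac n{\hat W_k(v)}.$$

Arm $k$ is *rejected at $v$* if $t_k\,d^+(\hat x_k(t_k),v)>f_k(v)$.

---

**Algorithm 1:** Virtual-run algorithm with known time horizon $n$.

Set $t_k\leftarrow0$ for all $k$. Repeat $n$ times:

1. For each arm $k$, compute $J_k=\inf\{v\in(0,1]:\text{arm }k\text{ is not rejected at }v\}$.
2. Pull the first arm $k$ that minimizes $J_k$, and set $t_k\leftarrow t_k+1$.

---

Both sides of the test are continuous in $v$. The left side is non-increasing and the right side is non-decreasing. Hence $J_k>v$ if and only if arm $k$ is rejected at $v$. Moreover, $J_k=0$ if and only if arm $k$ has not yet failed. We call $\min_kJ_k$ the *level* of the round. For large $n$ we have $8\lambda\le f_k(v)\le2L$.

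### 3.2 Preliminary results

The three lemmas below concern a single arm $k$, suboptimal in the first two. We drop the index $k$ in their proofs.

**Lemma 1** *For $b>0$, $c_k(b)\le(2b+4)h_k$. For $b\ge1$, $c_k(b)\ge\frac{h_k}4\max\{1,\frac b{1+\rho_k}\}$.*

*Proof.* We have $c(b)\le\Delta(b+\rho)/d(x,y)$, and $\Delta/d(x,y)\le2h$ by (4). The term $\Delta\rho/d(x,y)$ is thus at most $4h$ if $\rho\le2$. If $\rho>2$, it is at most $2$ by (5).

For the lower bound, if $x\le2y$ then (4) gives $c(b)\ge b\sigma^2/\Delta\ge bh/2$. If $x>2y$, then $h\le2$, and (5) gives $c(b)\ge\lceil b/\rho\rceil/2$. $\square$

Let $S_k(t)$ be the log-likelihood ratio of $x_k$ against $y$ for the first $t$ outcomes of arm $k$. It increases by $\rho_k$ at each failure and decreases at each success. Writing $\hat x=\hat x_k(t)$, we have

$$S_k(t)=t\big(d(\hat x,y)-d(\hat x,x_k)\big)\le t\,d^+(\hat x,y).\tag{7}$$

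Let $s_k=\lceil\sigma^2/\Delta_k^2\rceil$ if $\Delta_k\le y$, and $s_k=0$ otherwise. For $b>0$, define

$$\xi_k(b)=\min\{t\ge s_k:\ S_k(t)>b\}.$$

**Lemma 2** *For $b>0$ and $z\ge4$, $\Delta_kE(\xi_k(b))\le(1+1/z)\,c_k(b+z)$.*

*Proof.* By Wald's identity, $d(x,y)E(\xi)=E(S(\xi))$.

Suppose $\Delta\le y$. Then $d(x,y)\le\rho<1$ and $S(\xi)\le S(s)^+ +b+1$. By (4), $E(S(s))=s\,d(x,y)\le2$. Also $E(S(s)^-)\le E(e^{-S(s)})=1$. So $E(S(\xi))\le b+4$, which suffices.

Suppose $\Delta>y$, and let $j=\lceil(b+z)/\rho\rceil$. The variable $Y=j\rho-S(T(j))$ is non-negative, with mean

$$j\,\frac{1-x}x\ln\frac{1-y}{1-x}\le j.$$

If $Y<z$, then $\xi\le T(j)$ and $S(\xi)\le j\rho$. The other case has probability at most $j/z$, and then $S(\xi)\le b+\rho\le(j+1)\rho$. Hence $E(S(\xi))\le(1+1/z)j\rho$. $\square$

Let $\mathcal G$ be the event that $t\,d(\hat x_k(t),x_k)\le5L$ for all $k$ and all $t\le n$. For $K\le n$, the Chernoff bound gives $P(\mathcal G^c)\le2n^{-3}$.

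**Lemma 3** *On $\mathcal G$, if $0<v<x_k$ and $40L\,x_k(1-v)/(x_k-v)^2<t\le n$, then $t\,d^+(\hat x_k(t),v)>5L$.*

*Proof.* Let $p=(x+v)/2$. By (4), both $t\,d(p,x)$ and $t\,d(p,v)$ exceed $5L$. The first inequality forces $\hat x(t)>p$ on $\mathcal G$, and the second concludes. $\square$

### 3.3 Regret analysis

**Theorem 1** *For large $n$, all $K\le n$ and all $x\in(0,1)^K$, Algorithm 1 satisfies*

$$R_n(x)\le\Big(1+\frac2\lambda\Big)\sum_k\min\{n\Delta_k,\ c_k(\Lambda_k+16\lambda)\}.$$

The main step is to show that the algorithm hardly ever pulls an arm longer than the sequential test of Lemma 2, although that test knows all the parameters.

**Proposition 1** *For all $n\ge\max(K,3)$ and $\varepsilon>0$, Algorithm 1 satisfies*

$$\sum_{k:\Delta_k\ge\varepsilon}\Delta_kE\big[(N_k-\xi_k(\Lambda_k+15\lambda))^+\big]\le CL^{-2}H_{\varepsilon/8}.$$

*Proof.* The left side is at most $n$ and $h_k\ge1$, so we may assume that $n$ is large. Write $\xi_k=\xi_k(\Lambda_k+15\lambda)$.

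Call a pull of a suboptimal arm $k$ *regular* if its level is at most $y+\Delta_k/2$, and *irregular* otherwise. By Lemma 3,

$$\text{on }\mathcal G,\text{ a regular pull of arm }k\text{ is among its first }161Lh_k/\Delta_k\text{ pulls.}\tag{8}$$

We prove two claims.

(a) For each suboptimal arm $k$, there is an event $\mathcal E_k$ with $P(\mathcal E_k^c)\le CL^{-3}$ such that $N_k\le\xi_k$ on $\mathcal G\cap\mathcal E_k$.

(b) On $\mathcal G$, the irregular pulls of arms with $\Delta_k\ge\varepsilon$ contribute at most $CL^{-2}H_{\varepsilon/8}$ to the regret.

These claims suffice. Indeed, for each arm, $\mathcal G^c$ contributes at most $2n^{-2}\le L^{-2}h_k$. By (8), the regular pulls on $\mathcal G\cap\mathcal E_k^c$ contribute at most $CL^{-2}h_k$.

*Proof of (a).* Fix an optimal arm $*$. Let $\mathcal E$ be the event that $t\,d^+(\hat x_*(t),y)\le8\lambda$ for all $t\le n$. By (6), $P(\mathcal E^c)\le9L^{-6}$. On $\mathcal E$ the level never exceeds $y$, so by (7) arm $k$ is pulled only when $S_k(t_k)\le f_k(y)$. It is therefore enough to ensure that

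$$\hat W_k(y)\ge W_k/L^7\quad\text{whenever arm }k\text{ is pulled with }t_k\ge s_k.\tag{9}$$

This gives $f_k(y)\le\Lambda_k+15\lambda$, which excludes a pull with $t_k=\xi_k$.

If $\Delta_k>y/L^3$, then $W_k\le K\tau_k\le L^7K/y$, while $\hat W_k(y)\ge K/y$. So (9) always holds and we take $\mathcal E_k=\mathcal E$.

Now let $\Delta_k\le y/L^3$, and put $w=y-L^2\Delta_k\ge y/2$. Since $\Delta_k\le1-y$, we have $1-w\le2L^2(1-y)$. As $x_k\le2y$,

$$\frac{40L\,x_k(1-w)}{(x_k-w)^2}\le\frac{160\,\sigma^2}{L\Delta_k^2}<s_k.$$

By Lemma 3, on $\mathcal G$, arm $k$ is rejected at $w$ as soon as $t_k\ge s_k$. If it is then pulled, every arm $i$ is rejected at $w$, and so $t_i\,d^+(\hat x_i(t_i),w)>8\lambda$.

Let $\nu_i=w(1-w)/(x_i-w)^2$. Call arm $i$ *hasty* if $t\,d^+(\hat x_i(t),w)>8\lambda$ for some $t\le\min(n,\nu_i)$. If the parameter of arm $i$ were $w$, this would have probability at most $9L^{-6}$. Under $w$, the likelihood ratio of $x_i$ against $w$ for at most $\nu_i$ outcomes has second moment at most $(1+1/\nu_i)^{\nu_i}\le e$. By the Cauchy–Schwarz inequality, arm $i$ is hasty with probability at most $5L^{-3}$.

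Let $\mathcal E_k$ be the event that $\mathcal E$ holds and the hasty arms account for at most half of the sum $W_k$. By Markov's inequality, $P(\mathcal E_k^c)\le CL^{-3}$. On $\mathcal G$, when arm $k$ is pulled with $t_k\ge s_k$, every arm $i$ that is not hasty satisfies

$$t_i>\nu_i\ge\frac{\sigma^2}{8L^4\max(\Delta_i,\Delta_k)^2}.$$

Thus $t_k+1/y\ge\tau_k$ and $\min(t_i,t_k)+1/y\ge\min(\tau_i,\tau_k)/(8L^4)$. On $\mathcal G\cap\mathcal E_k$ we get $\hat W_k(y)\ge W_k/(6L^2)$, which proves (9).

*Proof of (b).* An arm with $\Delta_k<1/(nL^2)$ costs at most $L^{-2}h_k$. Divide the other arms with $\Delta_k\ge\varepsilon$ into $O(L)$ classes $4\delta\le\Delta_k<8\delta$, where $\delta$ is a power of 2. Fix a non-empty class, so that $\varepsilon/8<\delta<(1-y)/4$. Put

$$v=y+2\delta,\qquad u=\frac{v(1-y)}{\delta^2},\qquad I=\{i:\Delta_i\le\delta\},\qquad m=|I|\ge1.$$

We have $1/v\le u$. This follows from $\delta\le v/2$ when $y\le1/2$, and from $\delta\le(1-y)/4$ otherwise. Moreover,

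$$u\le16h_i/\delta\qquad\text{if }\delta<\Delta_i<8\delta.\tag{10}$$

The irregular pulls of the class cost at most $8n\delta$ in total, and they occur only if the level exceeds $v$. On $\mathcal G$, consider the first round where it does. An arm $i$ with $\Delta_i\ge4\delta$ has had only regular pulls so far. By (8) and $v\le x_i$,

$$u\,(t_i+1/v)\le(161L+1)\,h_i^2/\delta^2.\tag{11}$$

Take $l\in I$ and let $z=t_l/u$. Every term of $\hat W_l(v)$ is at most $(1+z)u$. Its $i$-th term is also at most $(1+z)\sqrt{u(t_i+1/v)}$. Using (10) and (11) for the arms outside $I$, we obtain

$$\hat W_l(v)\le(1+z)A,\qquad\text{where }A=mu+LH_\delta/\delta.$$

Arm $l$ is rejected at $v$, and $d(v,x_l)\ge1/(2u)$ by (4). Hence (5) gives

$$t_l\,d^+(\hat x_l(t_l),x_l)>8\lambda+\ln^+\frac nA-\ln(1+z)+\frac z2\ \ge\ 8\lambda-1+\ln^+\frac nA.$$

The last threshold is deterministic. By (6), each arm of $I$ exceeds it at some time with probability at most $\eta\min(1,A/n)$, where $\eta=25L^{-6}$. These $m$ events are independent. The expected cost of the class is therefore at most

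$$8n\delta\,\eta^m\frac An=8\eta^m(mu\delta+LH_\delta)\le8\eta(16+L)H_\delta.$$

Here we used $m\eta^{m-1}\le1$, and (10) for an arm of the class. The sum over all classes is at most $CL^{-4}H_{\varepsilon/8}$. $\square$

*Proof of Theorem 1.* Put

$$\bar c_k=c_k(\Lambda_k+16\lambda),\qquad B=\sum_k\min\{n\Delta_k,\bar c_k\},\qquad\kappa=\min_k\frac{\bar c_k}{h_k}.$$

By Lemma 1, $\kappa\ge1/4$. Let $\mathcal A$ be the set of suboptimal arms with $n\Delta_k>\bar c_k$. Any other arm costs at most $n\Delta_k$, so we may assume that $\mathcal A$ is not empty.

Let $k\in\mathcal A$ have the smallest gap, and set $\varepsilon=\Delta_k$. If $\Delta_i>\varepsilon/8$, then (3) gives $h_i/\Delta_i\le64h_k/\Delta_k\le64n/\kappa$. Since also $h_i\le\bar c_i/\kappa$,

$$H_{\varepsilon/8}\le64B/\kappa.\tag{12}$$

Apply Proposition 1 and Lemma 2, with $z=\lambda$, to the arms of $\mathcal A$. This gives $R_n(x)\le(1+1/\lambda+CL^{-2})B$. $\square$

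### 3.4 Lower bound

As in [12], we must exclude policies that are tailored to one problem. We consider those satisfying $R_n(x)\le MH(x)$ for some $M\ge1$.

By Theorem 1 and Lemma 1, Algorithm 1 qualifies with $M=3L$. KL-UCB qualifies with $M=O(L)$ for $K\le n$: Lemma 3 bounds its pulls at level at most $y$, and the expected number of other pulls is $O(\lambda)$ by [6, Section 6].

**Theorem 2** *Let $n$ be large, $M\ge1$ and $x\in(0,1)^K$. Suppose that a policy satisfies $R_n(x')\le MH(x')$ for all $x'$ that differ from $x$ in one coordinate. Then, for every suboptimal arm $k$ of $x$,*

$$\Delta_kE(N_k)\ge\Big(1-\frac2\lambda\Big)\,c_k(\Lambda_k-\ln M-4\lambda).$$

*Proof.* Let $b=\Lambda_k-\ln M-4\lambda$. We may assume that $b>0$. Then $b\le L$ and $\tau_k\le W_k\le n/L^4$.

Put $\delta=\min(\Delta_k,y)$ and $y'=y-\delta/L$. Note that $y'\ge y/2$ and $1-y'\le2(1-y)$. Let $x'$ be obtained from $x$ by replacing $x_k$ with $y'$, and let $P'$ be the corresponding probability. We have

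$$\frac{H(x')}{\delta/L}\le2L^2\sum_i\frac{x_i(1-y)}{\delta(\Delta_i+\delta)}\le2L^2\sum_i\frac\sigma\delta\Big(\frac\sigma y+\frac\sigma{\Delta_i+\delta}\Big)\le4L^2W_k.$$

The last step holds because $\sigma^2/\delta^2\le\tau_k$, while $\sigma^2/y^2$ and $\sigma^2/(\Delta_i+\delta)^2$ are both at most $\min(\tau_i,\tau_k)$.

Under $x'$, each pull of an arm other than $k$ costs at least $\delta/L$. Therefore

$$P'(N_k<n/2)\le8ML^2W_k/n=8e^{-b}L^{-2}.$$

Let $Z$ be the log-likelihood ratio of $x$ against $x'$ for the history until time $n$, and let $b'=b+\lambda$. Then

$$P(N_k<n/2,\ Z\le b')\le e^{b'}P'(N_k<n/2)\le8/L.$$

If $P(N_k\ge n/2)\ge1/L$, then $\Delta_kE(N_k)\ge n\Delta_k/(2L)$. This is enough, since Lemma 1 and (3) give $c_k(b)\le6L\Delta_k\tau_k\le6n\Delta_k/L^3$. So we may assume that

$$q:=P(Z>b')\ge1-9/L.$$

*Case $\rho_k<\lambda$: counting evidence.* Since $E(Z^-)\le E(e^{-Z})=1$, Wald's identity gives

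$$d(x_k,y')E(N_k)=E(Z)\ge qb'-1\ge(q-1/\lambda)\,b'.$$

The integral formula for $d$ gives $d(x_k,y')-d(x_k,y)\le4\delta\Delta_k/(L\sigma^2)$. By (4) and $\delta x_k\le2y\Delta_k$, this is at most $(16/L)\,d(x_k,y)$. The result follows because $c_k(b)\le\Delta_kb'/d(x_k,y)$.

*Case $\rho_k\ge\lambda$: counting failures.* Let $F$ be the number of observed failures of arm $k$. Only these failures increase $Z$, each by

$$\ln(x_k/y')\le\rho_k+2/L\le(1+1/L)\rho_k.$$

Also $b'\ge(1+1/L)b$. Since $F$ is an integer, $Z>b'$ forces $F\ge\lceil b/\rho_k\rceil$. By Wald's identity,

$$x_kE(N_k)=E(F)\ge q\lceil b/\rho_k\rceil.$$

Finally, (5) gives $(1-1/\lambda)\,c_k(b)\le(\Delta_k/x_k)\lceil b/\rho_k\rceil$, and the result follows. $\square$

### 3.5 Comparison of the bounds

Let $Q(n)=\sum_kc_k(\ln(n/W_k))$. If $W_k\le n$ for all suboptimal arms, the upper bound is at most $(1+o(1))Q(nL^{16})$ and the lower bound is $(1-o(1))Q(n/(ML^4))$.

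Let $M$ be polylogarithmic. The two costs of arm $k$ are equivalent if $\Lambda_k/(\rho_k+\lambda)\to+\infty$. They are also equivalent if the distance from $\Lambda_k$ to the multiples of $\rho_k$ is much larger than $\lambda$. Here are four examples.

- For a fixed problem, $\Lambda_k\sim\ln n$, which is the Lai–Robbins formula.
- For fixed $K$ and parameters in a compact subset of $(0,1)$, $\Lambda_k=\ln^+(n\Delta_k^2)+O(1)$, as in [11].
- For $K=n^{\zeta+o(1)}$ with $\zeta<1$, parameters in a compact set and positive gaps bounded below, $\Lambda_k\sim(1-\zeta)\ln n$. This is the effect found in [5].
- Let $K=n^{\zeta+o(1)}$, with one failure probability equal to $n^{-\gamma}$ and all others equal to $1/2$. If $(1-\zeta)/\gamma>1$ is not an integer, the optimal cost per suboptimal arm tends to $\lfloor(1-\zeta)/\gamma\rfloor$. The Lai–Robbins formula would give $1/\gamma$.

## 4 Unknown time horizon

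### 4.1 Anytime version of the algorithm

Restarting the algorithm would pay for the same failures several times. We double the horizon but replay the outcomes already observed.

---

**Algorithm 2:** Virtual-run algorithm with unknown time horizon.

For $r=1,2,\ldots$, simulate Algorithm 1 from the start with horizon $n_r=2^rK$. When the simulation asks for the $t$-th outcome of arm $k$:

1. If this outcome has already been observed, return the stored value.
2. Otherwise, pull arm $k$, store the outcome and return it.

---

### 4.2 Regret analysis

**Theorem 3** *For large $n$, all $K\le n$ and all $x\in(0,1)^K$, Algorithm 2 satisfies*

$$R_n(x)\le\Big(1+\frac C{\sqrt\lambda}\Big)\sum_k\min\{n\Delta_k,\ c_k(\Lambda_k+17\lambda)\}.$$

*Proof.* Define $\bar c_k$, $B$, $\kappa$, $\mathcal A$ and $\varepsilon$ as in the proof of Theorem 1, with 17 in place of 16. We may again assume that $\mathcal A$ is not empty, and (12) still holds.

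Let $N_k^r$ be the number of outcomes of arm $k$ used in phase $r$. At least $n_r$ real pulls have been made by the end of that phase. Hence $N_k\le\max_rN_k^r$, where $r$ ranges over the phases with $n_r\le2n$. For these phases, the threshold in Proposition 1 is at most $\Lambda_k+16\lambda$. Put $\xi_k=\xi_k(\Lambda_k+16\lambda)$. Then

$$D_r:=\sum_{k\in\mathcal A}\Delta_kE\big[(N_k^r-\xi_k)^+\big]\le\frac{CH_{\varepsilon/8}}{(\ln n_r)^2}.$$

By Lemma 2, $R_n(x)\le(1+1/\lambda)B+\sum_rD_r$. It remains to show that $\sum_rD_r\le CB/\sqrt\lambda$.

If $y\ge e^{-\sqrt\lambda}$, then all $\rho_k\le\sqrt\lambda$, and Lemma 1 gives $\kappa\ge\sqrt\lambda$. Since $\sum_r(\ln n_r)^{-2}\le C$, the claim follows from (12).

Now let $y<e^{-\sqrt\lambda}$. The phases with $n_r>y^{-1/3}$ have $\ln n_r>\sqrt\lambda/3$. Together they contribute at most $CH_{\varepsilon/8}/\sqrt\lambda\le CB/\sqrt\lambda$.

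For the remaining phases, fix an optimal arm. With probability at least $1-y^{2/3}$, its first $\lfloor y^{-1/3}\rfloor$ outcomes are successes. The level is then 0 throughout these phases, so that $N_k^r\le T_k(1)\le\xi_k$. These phases have total length at most $2y^{-1/3}$, and thus contribute at most $2y^{1/3}\le2e^{-\sqrt\lambda/3}$. We conclude because $B\ge1/4$. $\square$

## 5 Random mean rewards

Now let the $x_k$ be i.i.d., with a density $p$ such that $p(x)/x^{\beta-1}$ is bounded above and below by positive constants on $(0,1)$, for some $\beta>0$. We let $K\to+\infty$ with $\ln n/\ln K\to a$. Expectations include the parameters, and constants may depend on $p$ and $a$. Let $y_k=\min_{i\ne k}x_i$.

The lower bounds rest on the following criterion, for a fixed integer $j\ge1$:

$$\text{if }\ \frac1K\sum_kP\big(N_k<\min(T_k(j),\ell)\big)\to0\ \text{ for every }\ell,\ \text{ then }\ \liminf\frac{E(R_n)}K\ge j.\tag{13}$$

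Indeed,

$$E(\Delta_kN_k)\ge E\big[x_k\min(T_k(j),\ell)\big]-\ell E(y)-\ell P\big(N_k<\min(T_k(j),\ell)\big).$$

Here $E(y)\to0$, and the first term increases to $E[x_kT_k(j)]=j$ as $\ell\to+\infty$.

**Theorem 4** *Assume that $\beta(a-1)>1$ is not an integer, and let $j=\lfloor\beta(a-1)\rfloor$. Algorithms 1 and 2 satisfy $E(R_n)\sim jK$. Any policy, even one that knows $p$ and $n$, satisfies $\liminf E(R_n)/K\ge j$.*

*Proof.* We start with the upper bound, using Theorems 1 and 3. Fix a small $\varepsilon>0$. Outside an event of probability $o(1/n)$, we have $y\le K^{-1/\beta+\varepsilon}$. Since $W_k\ge K/y$, an arm with $x_k\ge K^{-\varepsilon}$ then satisfies

$$\frac{\Lambda_k+17\lambda}{\rho_k}\le\frac{\beta(a-1)-1+\beta\varepsilon}{1-2\beta\varepsilon}+o(1)<j.$$

By (5), its term in the regret bound is at most $j\rho_k/(\rho_k-1)=j+o(1)$.

By Lemma 1, the term of any other suboptimal arm is at most $\min\{n\Delta_k,3Lx_k/\Delta_k\}$. The arms with $2y<x_k<K^{-\varepsilon}$ thus contribute $O(LK^{1-\beta\varepsilon})$ on average. Given $y_k$, the event $y_k<x_k\le2y_k$ contributes at most

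$$Cy_k^{\beta-1}\int_0^{y_k}\min\{ns,\ 6Ly_k/s\}\,ds\le CL^2y_k^\beta.$$

Since $E(y_k^\beta)=O(1/K)$, these terms sum to $O(L^2)$. This proves the upper bound.

For the lower bound, we may assume that $E(R_n)\le jK$. The best arm beats every other arm by at least its margin over the second best, so

$$E(R_n)\ge\sum_kE\big[(y_k-x_k)^+(n-N_k)\big].$$

Fix $\ell$ and $k$. Condition on everything except the parameter and the outcomes of arm $k$. Let $\mathcal D_k$ be the event that the policy abandons arm $k$ for good after some possible sequence of fewer than $\ell$ outcomes containing fewer than $j$ failures. This event is determined by the conditioning, and $N_k\ge\min(T_k(j),\ell)$ outside it. On $\mathcal D_k$, the conditional expectation of the $k$-th term is at least

$$(n-\ell)\int_0^{y_k/2}(y_k-s)\,s^{j-1}(1-s)^\ell p(s)\,ds\ge\gamma_\ell\,n\,y_k^{\beta+j}$$

for some $\gamma_\ell>0$. With probability tending to 1, $y_k\ge K^{-1/\beta-\varepsilon}$. Since $j<\beta(a-1)$, the last bound then tends to infinity for small $\varepsilon$. Hence $\frac1K\sum_kP(\mathcal D_k)\to0$, and (13) applies. $\square$

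For the uniform distribution, the optimal cost is thus $\lfloor a\rfloor-1$ failures per arm. We compare this with two standard algorithms. Thompson sampling draws a failure probability from the posterior of each arm and pulls the arm with the smallest draw. KL-UCB pulls each arm once and then follows Algorithm 1 with $f_k(v)=\ln t+3\ln\ln t$ at time $t$.

**Proposition 2** *For the uniform distribution and a non-integer $a>2$, $\liminf E(R_n)/K$ is at least $\lfloor a\rfloor$ for Thompson sampling and at least $\lfloor a\rfloor+1$ for KL-UCB.*

*Proof.* Let $v=K^{-1-\varepsilon}$, where $\varepsilon>0$ satisfies $(1+\varepsilon)\lfloor a\rfloor<a$. We verify (13) in each case. Write $\pi_k=P(N_k<\min(T_k(j),\ell))$.

For Thompson sampling, take $j=\lfloor a\rfloor$. An arm with fewer than $j$ failures draws a value below $v$ with conditional probability at least $v^j$, independently of the other draws. Unconditionally, each draw is uniform, so some other draw is below $v$ with probability at most $Kv$. In each round, arm $k$ therefore receives one of its first $\ell$ pulls with probability at least $v^j(\pi_k-Kv)$. Summing over rounds gives

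$$\pi_k\le Kv+\frac{\ell}{nv^j}\to0.$$

For KL-UCB, take $j=\lfloor a\rfloor+1$. By (5), an arm with fewer than $j$ failures satisfies

$$t_k\,d^+(\hat x_k(t_k),v)\le\lfloor a\rfloor\ln(1/v)\le\ln(n/2).$$

So if $N_k<T_k(j)$, every round after time $n/2$ has level at most $v$. The event $\mathcal G\cap\{y\ge2v\}$ has probability tending to 1. On this event, Lemma 3 bounds the number of such rounds by $\sum_i161L\,1_{\{x_i\ge2v\}}/x_i$, whose mean is $O(KL^2)=o(n)$. Markov's inequality gives $\pi_k\to0$ uniformly in $k$. $\square$

## 6 Conclusion

For Bernoulli rewards, the Lai–Robbins formula becomes uniform once $\ln n$ is replaced by $\Lambda_k$ and rounded up to a whole number of failures, up to a shift of $\Lambda_k$ of order $\ln\ln n$. The resulting cost of an arm ranges from a single failure, as in [3], to the logarithmic cost of [12]. One algorithm attains it without knowing the horizon or the distribution of the mean rewards.

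Several questions remain. The bounds do not determine the leading constant when $\Lambda_k=O(\ln\ln n)$, or when $\Lambda_k$ lies within $O(\ln\ln n)$ of one of the first multiples of $\rho_k$. The algorithm has no stopping rule on the number of explored arms, so it does not recover the $\sqrt{2n}$ law of [3]. Finally, the error terms decay slowly, and we have not tuned the constants for practical horizons.

## References

[1] M. Bayati, N. Hamidi, R. Johari and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*, 2020. arXiv:2002.10121.

[2] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath and L. A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.

[3] T. Bonald and A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NIPS*, 2013.

[4] H. P. Chan and S. Hu. Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

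[5] H. P. Chan and S. Hu. Optimal UCB adjustments for large arm sizes. arXiv:1909.02229.

[6] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011. arXiv:1102.2490.

[7] A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

[8] E. Kaufmann, N. Korda and R. Munos. Thompson sampling: an asymptotically optimal finite-time analysis. *ALT*, 2012.

[9] E. Kaufmann. On Bayesian index policies for sequential resource allocation. *Annals of Statistics*, 2018.

[10] F. P. Kelly. Multi-armed bandits with discount factor near one: the Bernoulli case. *Annals of Statistics*, 1981.

[11] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

[12] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

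[13] T. Lattimore. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 2018.

[14] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
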